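# Beyond Quadratic Growth: The Optimal Privacy Cost of Heavy-Tailed Convex Optimization with the Tsybakov Noise Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $(\varepsilon,\delta)$-differentially private convex optimization when the risk satisfies the Tsybakov Noise Condition (TNC) with exponent $\theta>1$ and the Lipschitz constants of the losses have a bounded $k$-th moment, $k\ge2$. The losses may be nonsmooth, and the set of minimizers is arbitrary. Write $b=1-\frac1k$, and let $n$ be the sample size and $d$ the dimension. Existing algorithms pay a privacy cost of $(\frac{\sqrt d}{n\varepsilon})^{\frac{b\theta}{\theta-1}}$, and matching dimension-dependent lower bounds were available only for $\theta\ge2$. We show that for $n\varepsilon\ge\sqrt d$ the optimal cost is

$$\tilde\Theta\Big(d^{\,\min\{\frac{b\theta}{2(\theta-1)},\ 1+\frac b2\}}\,(n\varepsilon)^{-\frac{b\theta}{\theta-1}}\Big),$$

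and we also determine it for $n\varepsilon<\sqrt d$. The known rate is therefore optimal exactly when $\theta\ge\frac32-\frac1{2k}$. Below this threshold the power of $d$ stops growing. The characterization holds for the empirical risk for all $\theta$, $k$ and $\varepsilon\le1$. For the population risk it holds for all $\varepsilon\le1$ at or above the threshold, and for all $\theta$ when $\varepsilon\le1/\max\{d,\sqrt n\}$. The lower bound is a multiscale fingerprinting construction with hinge losses. The upper bound selects a point privately from a set that is stable in Hausdorff distance.

## 1 Introduction

Differentially private stochastic convex optimization (DP-SCO) and empirical risk minimization (DP-ERM) are well understood for general convex losses. Optimal rates are known in the Lipschitz case (Bassily et al., 2014; 2019; Feldman et al., 2020). They are also known when the Lipschitz constant is a heavy-tailed random variable (Lowy & Razaviyayn, 2023; Asi et al., 2024).

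Many objectives are easier than the worst case because the risk grows quickly away from its minimizers. The TNC expresses this by asking that the excess risk be at least $\lambda$ times the $\theta$-th power of the distance to the solution set. Asi et al. (2021) and Su et al. (2022) showed that such growth raises the convex rate to the power $\frac{\theta}{\theta-1}$. Xu et al. (2025) carried this over to heavy tails, where the privacy term becomes

$$U=\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{\frac{b\theta}{\theta-1}},\qquad b=1-\frac1k .$$

The dimension-dependent lower bounds in these papers require $\theta\ge2$. They add a random linear function to $\|w\|^\theta$, and for $\theta<2$ the sum grows only quadratically near its minimizer. So the range in which growth promises to beat the strongly convex rate has remained unresolved.

**What is the optimal cost of privacy under the TNC, for every exponent $\theta>1$ and every moment order $k$?**

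The answer has two regimes, separated by

$$\theta_k=1+\frac b2=\frac32-\frac1{2k}.$$

Our results are listed below and compared with earlier work in Table 1.

1. We prove an $(\varepsilon,\delta)$-DP lower bound for every $\theta>1$, for both DP-SCO and DP-ERM (Theorem 3). For $\theta\ge\theta_k$ it equals $U$ up to logarithms, which settles the minimax rate in that range.

2. We give an algorithm that beats $U$ by a power of $d$ when $\theta<\theta_k$ (Theorems 1 and 2). It needs no smoothness, uniform Lipschitz bound or uniqueness of the minimizer, and it adapts to the growth of the risk. For Lipschitz losses and $\theta=1.1$, it improves $d^{5.5}/(n\varepsilon)^{11}$ to $d^{1.5}/(n\varepsilon)^{11}$.

3. The two bounds match (Theorem 5). They do so for DP-ERM in all regimes, and for DP-SCO when $\theta\ge\theta_k$ or $\varepsilon$ is small. Under zero-concentrated DP there is no second regime: the analogue of $U$ is a lower bound for every $\theta>1$ (Theorem 4).

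The results have two limitations. For DP-SCO with $\theta<\theta_k$ and larger $\varepsilon$, our bounds need not match. Also, we do not know a polynomial-time implementation of the first phase of the algorithm.

**Table 1.** Privacy term of the excess risk for $n\varepsilon\ge\sqrt d$. Logarithms, $\lambda$ and moment bounds are omitted. A dagger marks a bound for $\rho$-zCDP, with $\sqrt\rho$ in place of $\varepsilon$. The starred bound holds for DP-ERM, and for DP-SCO when $\varepsilon\le1/\max\{d,\sqrt n\}$.

| | Upper bound | Lower bound | Assumption |
|---|---|---|---|
| Asi et al. (2021); Su et al. (2022) | $U$ | $U$ for $\theta\ge2$ | Lipschitz ($b=1$) |
| Xu et al. (2025) | $U$ | $U^\dagger$ for $\theta\ge2$ | upper bound: smooth, with $2k$ moments and a finite Lipschitz constant, or $k$ moments and $\varepsilon=\tilde O(n^{-1/2})$ |
| This paper, $\theta\ge\theta_k$ | $U$ | $U$ | $k$ moments |
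| This paper, $\theta<\theta_k$ | $d^{1+b/2}(n\varepsilon)^{-\frac{b\theta}{\theta-1}}\ {}^\star$ | $d^{1+b/2}(n\varepsilon)^{-\frac{b\theta}{\theta-1}}$ | $k$ moments |

## 2 Related Work

**Private optimization with heavy tails.** This line of work began with Wang et al. (2020) and Kamath et al. (2022). We use the moment assumption of Lowy & Razaviyayn (2023), under which Asi et al. (2024) obtained nearly optimal rates for general convex losses. Lowy (2026a; 2026b) treats pure and user-level privacy. None of these works addresses the TNC with $\theta<2$.

**Private optimization with growth.** The closest work is Xu et al. (2025). We use their minimax class, which is defined by the TNC and a moment bound alone. For $\theta<2$, Asi et al. (2021) prove a one-dimensional lower bound and leave higher dimensions open. Menart et al. (2024) extend that bound to the empirical risk and approximate DP. Asi et al. (2022) study growth together with interpolation.

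Asi et al. (2021) state growth around a single minimizer. Liu et al. (2018), Su et al. (2022) and Xu et al. (2025) allow a solution set, as we do. Our hard instance is nonsmooth and has a large solution set, so we claim no lower bound for the smooth or unique-minimizer subclasses.

**Tools.** The second phase of our algorithm is the localization method of Feldman et al. (2020), in the population form of Asi et al. (2024). Discarding samples with large Lipschitz constants also comes from the latter paper. The upper bound $U$ is essentially a combination of these known ideas.

The first phase combines propose-test-release (Dwork & Lei, 2009) with the exponential mechanism (McSherry & Talwar, 2007), as Brown et al. (2021) do for mean estimation. It averages over interleaved nested sets, a device from Brown et al. (2023). Scoring points by the size of their gradient appears in Asi et al. (2021).

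Our lower bound uses fingerprinting (Tardos, 2003; Bun et al., 2014; Dwork et al., 2015) in the score form of Cai et al. (2023). Codes in which most columns are unanimous appear in Peter et al. (2024). Our construction couples such codes across all scales and turns them into a convex risk that satisfies the TNC exactly.

## 3 Preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and logarithms are natural unless a base is shown. Datasets are neighbors if they differ in one entry.

**Definition 1** (Dwork et al., 2006; Bun & Steinke, 2016). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(S)\in O)\le e^\varepsilon\Pr(\mathcal A(S')\in O)+\delta$ for all neighbors $S,S'$ and all events $O$. It is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between the two output laws is at most $\rho\alpha$.

Let $\mathcal W\subset\mathbb R^d$ be compact and convex with diameter at most $D$. For each data point $x$, the loss $f(\cdot,x)$ is convex and $L(x)$-Lipschitz on $\mathcal W$. The algorithm knows $f$ and $L$. We extend each loss to a convex $L(x)$-Lipschitz function on $\mathbb R^d$ by $\min_{u\in\mathcal W}\{f(u,x)+L(x)\|w-u\|\}$.

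For a distribution $P$, let $F(w)=\mathbb E_Pf(w,x)$, assumed finite. Let $F^*$ be its minimum on $\mathcal W$ and $\mathcal W_*$ its set of minimizers. The excess risk of $w$ is $F(w)-F^*$.

**Definition 2** (DP-SCO and DP-ERM). In DP-SCO the dataset $S$ consists of $n$ independent draws from $P$. In DP-ERM the dataset is fixed and $P$ is its empirical distribution. In both problems privacy must hold for all datasets.

**Definition 3** (TNC). The risk $F$ satisfies $(\theta,\lambda)$-TNC if $F(w)-F^*\ge\lambda\operatorname{dist}(w,\mathcal W_*)^\theta$ for all $w\in\mathcal W$.

**Assumption 1.** For known $k\in[2,\infty]$ and $G>0$, we have $\mathbb E_P L(x)^k\le G^k$. For $k=\infty$ this means $L(x)\le G$ almost surely.

We measure growth by the following modulus, a relative of the one in Zhu et al. (2016):

$$\omega(u)=\sup\{\operatorname{dist}(w,\mathcal W_*):\ w\in\mathcal W,\ F(w)-F^*\le u\operatorname{dist}(w,\mathcal W_*)\}.$$

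It is nondecreasing. Since $F$ is $G$-Lipschitz, every point of $\mathcal W$ is within $\omega(G)$ of $\mathcal W_*$.

Throughout, $\frac1n\le\varepsilon\le1$ and $0<\delta<1$. We write

$$q=\frac1{\theta-1},\qquad \Lambda=\frac{G^{q+1}}{\lambda^q},\qquad a=\min\Big\{1,\frac{\sqrt d}{n\varepsilon}\Big\}^{b},\qquad \Phi=a\cdot\min\Big\{a^q,\ \frac{d}{(n\varepsilon)^{qb}}\Big\}.\tag{1}$$

Note that $q+1=\frac\theta{\theta-1}$, and that $\theta\ge\theta_k$ is equivalent to $qb\le2$. Under the TNC,

$$\omega(u)\le(\min\{u,G\}/\lambda)^q,\tag{2}$$

so the excess risk never exceeds $\Lambda$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of logarithms of $n$, $d$, $1/\delta$, $GD/\Lambda$ and the inverse failure probability. The constants and the powers depend only on $\theta$.

We use three standard facts.

**(F1)** (Dwork & Roth, 2014.) Adding Laplace noise of scale $\Delta/\varepsilon$ to a statistic of $\ell_1$-sensitivity $\Delta$ is $(\varepsilon,0)$-DP. For $\varepsilon<1$ and $\ell_2$-sensitivity $\Delta$, Gaussian noise with standard deviation larger than $\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-DP. Privacy parameters add under adaptive composition.

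**(F2)** (Rockafellar & Wets, 1982.) Every element of $\partial F(w)$ equals $\mathbb E_Pg(x)$ for a measurable selection $g(x)\in\partial f(w,x)$.

**(F3)** (Pinelis, 1994.) Let $Y_1,\dots,Y_m$ be independent centered vectors with $\|Y_i\|\le A$ and $\mathbb E\|Y_i\|^2\le\sigma^2$. With probability at least $1-2e^{-\ell}$, their average has norm at most $\sigma\sqrt{2\ell/m}+2A\ell/(3m)$.

## 4 Upper Bounds

The algorithm has two phases. The first finds a point near $\mathcal W_*$, and the second refines it by localization.

Both phases discard samples with large Lipschitz constants. For $\tau>0$ and a batch $S$ of size $m$, let

$$C_\tau=G\tau^{-1/k},\qquad F^\tau_S(w)=\frac1m\sum_{x\in S}f(w,x)\,\mathbf 1\{L(x)\le C_\tau\}.$$

By the definition of $C_\tau$ and Assumption 1,

$$C_\tau\tau=G\tau^b,\qquad \mathbb E_P[L\,\mathbf 1\{L>C_\tau\}]\le G\tau^b.\tag{3}$$

**Parameters.** Fix a number of rounds $I\ge1$ and a failure probability $\beta\in(0,1)$. Put

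$$\varepsilon_0=\frac\varepsilon{I+1},\qquad \ell=\log\frac{8I^2}{\beta\delta},\qquad K=\Big\lceil\frac{2I\ell}{\varepsilon_0}\Big\rceil .$$

For DP-ERM, let $m=n$, $S_0=\dots=S_I=S$ and $\nu=\kappa=0$. For DP-SCO, assume $n>I$, let $S_0,\dots,S_I$ be disjoint batches of size $m=\lfloor n/(I+1)\rfloor$, and let

$$\nu=G\sqrt{2\ell/m},\qquad \kappa=2d\log(3m2^I)+2\ell+3 .$$

In both cases set

$$\tau_1=\frac{K+\kappa}m,\qquad \tau_2=\frac{8\ell\sqrt d}{m\varepsilon_0},\qquad s=2G\tau_1^b+\nu,\qquad h=3G\tau_2^b+\nu.\tag{4}$$

Here $h$ is the accuracy to which a gradient can be released privately. For DP-ERM, $s$ is the change in slope caused by altering about $1/\varepsilon$ samples, and it carries no power of $d$. The gain comes from using the growth of $F$ at the smaller slope $s$.

The empirical minimizer is unstable, since one sample can move it across all of $\mathcal W_*$. We therefore work with the whole set of points of small slope:

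$$Z_u(S)=\{w\in\mathcal W:\ F^{\tau_1}_S(w)\le F^{\tau_1}_S(w')+u\|w-w'\|\ \text{ for all }w'\in\mathcal W\}.$$

For $u\ge0$ these sets are nonempty, compact and increasing in $u$. They need not be convex. For integers $|j|\le3K$, write $Z^j(S)=Z_{4s+js/K}(S)$. Define a stability score and a potential by

$$T_r(S)=\max\{j\in\{0,\dots,3K\}:Z^j(S)\subseteq Z^{-j}(S)+r\mathbb B\},\qquad \psi_S(w)=\frac1K\sum_{j=0}^{K-1}\operatorname{dist}(w,Z^j(S)).$$

> **Algorithm 1: Stable-Set Selection**
>
> **Input:** batch $S_0$.
> 1. For $i=1,\dots,I$, let $r_i=2^{-i}D$ and $\hat T_i=T_{r_i}(S_0)+\mathrm{Lap}(2I/\varepsilon_0)$.
> 2. Let $r$ be the smallest $r_i$ with $\hat T_i\ge2K$. If there is none, let $r=r_0=D$.
> 3. Draw $w_0\in\mathcal W$ with density proportional to $\exp(-\psi_{S_0}(w)/r)$, with respect to volume in the affine hull of $\mathcal W$.
>
> **Return** $w_0$ and $R=\min\{D,(dI+\ell+1)r\}$.

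**Lemma 1.** Algorithm 1 is $(\varepsilon_0,\frac\delta{I+1})$-DP.

Let $r_*$ be the smallest of $r_0,\dots,r_I$ that exceeds $\omega(18s)$, or $D$ if there is none. Then

$$r_*\le2\omega(18s)+2^{-I}D.\tag{5}$$

The next lemma places all the sets $Z^j(S_0)$ between $\mathcal W_*$ and its $r_*$-neighborhood.

**Lemma 2.** Under Assumption 1, with probability at least $1-3e^{-\ell}$,

$$\mathcal W_*\subseteq Z_s(S_0)\subseteq Z_{7s}(S_0)\subseteq\mathcal W_*+r_*\mathbb B,$$

and every point of $Z_{7s}(S_0)$ has excess risk at most $18sr_*$.

> **Algorithm 2: Selection Followed by Localization**
>
> **Input:** batches $S_0,\dots,S_I$.
> 1. If $s\le h$, obtain $(w_0,R)$ from Algorithm 1. Otherwise take a fixed $w_0\in\mathcal W$ and $R=D$.
> 2. If $h\ge G$, **return** $w_0$.
> 3. For $i=1,\dots,I$, set $\mu_i=2^ih/R$ and compute
> $$\hat w_i=\arg\min_{w\in\mathcal W}\Big\{F^{\tau_2}_{S_i}(w)+\frac{\mu_i}2\|w-w_{i-1}\|^2\Big\},\qquad w_i=\Pi_{\mathcal W}(\hat w_i+\zeta_i),$$
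> where $\Pi_{\mathcal W}$ is the projection, $\zeta_i\sim\mathcal N(0,\sigma_i^2\mathbb I_d)$ and $\sigma_i=2C_{\tau_2}\sqrt{2\ell}/(m\mu_i\varepsilon_0)$.
>
> **Return** $w_I$.

**Theorem 1.** Algorithm 2 is $(\varepsilon,\delta)$-DP. Under Assumption 1, with probability at least $1-\beta$, its output has excess risk at most

$$c\,\min\{h,G\}\cdot\min\big\{\omega(18h),\ (dI+\ell)\,\omega(18s)\big\}+c\,(dI+\ell)\,GD\,2^{-I},$$

where $c$ is a universal constant.

Theorem 1 assumes no particular form of growth. Under the TNC it gives the following.

**Theorem 2.** Suppose that Assumption 1 and $(\theta,\lambda)$-TNC hold with $\theta>1$, and that $D\ge(G/\lambda)^q$. Take $I=1+\lceil\log_2(d\,n^{q+1}GD/\Lambda)\rceil$. With probability at least $1-\beta$, the excess risk of Algorithm 2 is $\tilde O(\Lambda\Phi)$ for DP-ERM. For DP-SCO it is

$$\tilde O\left(\Lambda\Big(a+\frac1{\sqrt n}\Big)\min\left\{\Big(a+\frac1{\sqrt n}\Big)^q,\ d\Big(\frac1{(n\varepsilon)^b}+\Big(\frac dn\Big)^b+\frac1{\sqrt n}\Big)^q\right\}\right).\tag{6}$$

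For a suitable $\beta$, the same bounds hold in expectation.

**Remark 1.** The algorithm uses $\theta$ and $\lambda$ only to choose a large enough $I$. Theorem 1 also covers $\theta=1$, where $\omega(u)=0$ for $u<\lambda$. In that case DP-ERM reaches excess risk $\xi$ with $n\varepsilon=(G/\lambda)^{1/b}\operatorname{polylog}(\frac{dGD}{\xi\beta\delta})$, whatever the solution set.

**Remark 2.** The term $(d/n)^b$ in (6) comes from one covering argument, which smoothness makes unnecessary. Suppose the original losses are convex and differentiable on $\mathbb R^d$, $L(x)$ bounds their gradients on $\mathcal W$, and $\nabla F$ is $\alpha$-Lipschitz. Then one may take $\kappa=0$ and drop this term, provided the resulting parameters satisfy $\alpha r_*\le2s$. We prove this together with Lemma 2.

## 5 Lower Bounds

Fix $n,d,\varepsilon,\delta,\theta,\lambda,k,G$ and a diameter bound $D\ge(G/\lambda)^q$. Call a distribution or dataset admissible if it satisfies Assumption 1 and $(\theta,\lambda)$-TNC. Define

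$$\mathcal M_{\rm SCO}=\sup_{\mathcal W,f}\ \inf_{\mathcal A}\ \sup_{P\text{ admissible}}\ \mathbb E\big[F(\mathcal A(S))-F^*\big],$$

where $\mathcal A$ ranges over $(\varepsilon,\delta)$-DP algorithms with output in $\mathcal W$. Define $\mathcal M_{\rm ERM}$ in the same way, with admissible datasets.

**Theorem 3.** There is a universal $c_0>0$ such that, for all $\theta>1$, $k\in[2,\infty]$ and $\delta\le c_0/n$,

$$\mathcal M_{\rm ERM}=\tilde\Omega(\Lambda\Phi),\qquad \mathcal M_{\rm SCO}=\tilde\Omega\big(\Lambda(\Phi+n^{-(q+1)/2})\big).$$

The hard instance hides a sign vector $v$. The domain is a cube, and the minimizers are the points whose normalized correlation with $v$ is at least $\frac12$. A sample at scale $\gamma$ is a copy of $v$ in which about a $\gamma$ fraction of the coordinates is noisy. It contributes a hinge loss.

Changing a $\gamma$ fraction of the signs moves $v$ by a relative Euclidean distance of order $\sqrt\gamma$. It moves the solution set by only $O(\gamma)$. Samples at scale $\gamma$ can therefore enforce growth at distance $\gamma$ from the solution set. Yet about $\sqrt{\gamma d}/\varepsilon$ of them are needed before a private algorithm can correlate with $v$.

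Under the moment bound, that many samples supply a slope proportional to $\gamma^{b/2}$. The TNC asks for slope $\gamma^{\theta-1}$ at distance $\gamma$. The two exponents agree at $\theta=\theta_k$.

A single scale of the same construction gives a stronger bound under zCDP.

**Theorem 4.** Let $\theta>1$, $k\in[2,\infty]$ and $\rho\le d/256$. If $(\varepsilon,\delta)$-DP is replaced by $\rho$-zCDP, both minimax risks are

$$\Omega\Big(\Lambda\min\Big\{1,\frac{\sqrt d}{n\sqrt\rho}\Big\}^{b(q+1)}\Big).$$

**Remark 3.** Theorem 4 extends the zCDP lower bound of Xu et al. (2025) from $\theta\ge2$ to all $\theta>1$. It also shows that the improvement in Theorem 2 is unavailable to an algorithm whose privacy guarantee is obtained by conversion from zCDP.

## 6 The Minimax Rates

Combining the last two sections gives our main result.

**Theorem 5.** Let $\theta>1$, $k\in[2,\infty]$, $\frac1n\le\varepsilon\le1$ and $0<\delta\le c_0/n$. With $\Lambda$ and $\Phi$ as in (1),

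$$\mathcal M_{\rm ERM}=\tilde\Theta(\Lambda\Phi).$$

Moreover,

$$\mathcal M_{\rm SCO}=\tilde\Theta\Big(\Lambda\big(\Phi+n^{-\frac\theta{2(\theta-1)}}\big)\Big)$$

in each of the following cases:

1. $\theta\ge\frac32-\frac1{2k}$;
2. $\varepsilon\le\min\{1/d,\ n^{\frac1{2b}-1}\}$.

**Remark 4.** For $k=2$, case 2 reads $\varepsilon\le1/d$. For every $k$ it includes $\varepsilon\le1/\max\{d,\sqrt n\}$. When $n\varepsilon\ge\sqrt d$, the quantity $\Phi$ is the expression in the abstract. In general, $\Phi$ drops below one when $n\varepsilon$ passes

$$d^{\,\min\{1/2,\ (\theta-1)/b\}}.$$

For Lipschitz losses the usual $\sqrt d$ requirement thus persists down to $\theta=\frac32$, and becomes $d^{\theta-1}$ below it.

## 7 Conclusion

We determined the privacy cost of convex optimization under the TNC with heavy tails and arbitrary solution sets, up to logarithmic factors. The previously known rate is optimal for $\theta\ge\frac32-\frac1{2k}$. For sharper growth, approximate privacy can exploit the stability of the solution set and reach a strictly better rate. It remains open to find the population rate when $\theta<\theta_k$ and $\varepsilon$ is not small, and to attain the new rate in polynomial time.

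## References

H. Asi, K. Chadha, G. Cheng, and J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. *ICML*, 2022.

H. Asi, D. Lévy, and J. Duchi. Adapting to function difficulty and growth conditions in private optimization. *NeurIPS*, 2021.

H. Asi, D. Liu, and K. Tian. Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. *NeurIPS*, 2024.

R. Bassily, V. Feldman, K. Talwar, and A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.

R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*, 2014.

G. Brown, M. Gaboardi, A. Smith, J. Ullman, and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. *NeurIPS*, 2021.

G. Brown, S. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.

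M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

T. T. Cai, Y. Wang, and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.

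G. Kamath, X. Liu, and H. Zhang. Improved rates for differentially private stochastic convex optimization with heavy-tailed data. *ICML*, 2022.

M. Liu, X. Zhang, L. Zhang, R. Jin, and T. Yang. Fast rates of ERM and stochastic approximation: adaptive to error bound conditions. *NeurIPS*, 2018.

A. Lowy. Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026a.

A. Lowy. Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460, 2026b.

A. Lowy and M. Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. *ALT*, 2023.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

M. Menart, E. Ullah, R. Arora, R. Bassily, and C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. *ALT*, 2024.

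N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. *COLT*, 2024.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

R. T. Rockafellar and R. Wets. On the interchange of subdifferentiation and conditional expectation for convex functionals. *Stochastics*, 1982.

J. Su, L. Hu, and D. Wang. Faster rates of private stochastic convex optimization. *ALT*, 2022.

G. Tardos. Optimal probabilistic fingerprint codes. *STOC*, 2003.

D. Wang, H. Xiao, S. Devadas, and J. Xu. On differentially private stochastic convex optimization with heavy-tailed data. *ICML*, 2020.

D. Xu, M. Ding, Z. Xiang, J. Xu, and D. Wang. Beyond ordinary Lipschitz constraints: differentially private stochastic optimization with Tsybakov noise condition. *TMLR*, 2025. arXiv:2509.04668.

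Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016.

## A Omitted Proofs

We first record a bound on truncated means.

**Lemma 3.** Let $g$ be a fixed vector-valued function with $\|g(x)\|\le L(x)$, and let $\tau\ge2\ell/m$. Write $\bar g=\mathbb E_Pg$, and let $\hat g$ be the average of $g(x)\mathbf 1\{L(x)\le C_\tau\}$ over one batch. Under Assumption 1, with probability at least $1-2e^{-\ell}$,

$$\|\hat g-\bar g\|\le2G\tau^b+\nu.$$

*Proof.* By (3), truncation moves the mean by at most $G\tau^b$. For DP-ERM there is no other error. For DP-SCO, apply (F3) with $A=2C_\tau$ and $\sigma=G$. The sampling error is at most $\nu+4C_\tau\ell/(3m)\le\nu+G\tau^b$. ∎

Both $\tau_1$ and $\tau_2$ are at least $2\ell/m$. Also $\ell>2$.

### Proof of Lemma 1

Let $S,S'$ be neighboring batches. The function $F_S^{\tau_1}-F_{S'}^{\tau_1}$ is Lipschitz with constant $2C_{\tau_1}/m\le2C_{\tau_1}\tau_1/K\le s/K$. Hence, for $-3K\le j<3K$,

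$$Z^j(S)\subseteq Z^{j+1}(S'),\qquad Z^j(S')\subseteq Z^{j+1}(S).\tag{7}$$

If $T_r(S)=j\ge1$, then

$$Z^{j-1}(S')\subseteq Z^j(S)\subseteq Z^{-j}(S)+r\mathbb B\subseteq Z^{-j+1}(S')+r\mathbb B.$$

So each $T_r$ has sensitivity one, and the choice of $r$ is $(\varepsilon_0/2,0)$-DP.

With probability at least $1-Ie^{-\ell}\ge1-\frac\delta{I+1}$, all the Laplace variables have absolute value at most $K$. In that event the selected $r$ satisfies $T_r(S)\ge K$. This includes the case $r=D$, because $T_D=3K$.

Now fix any $r$ with $T_r(S)\ge K$ and any $w$, and write $d_j=\operatorname{dist}(w,Z^j(S))$. The sequence $d_j$ is nonincreasing, and $d_{-K}-d_K\le r$. By (7),

$$d_{j+1}\le\operatorname{dist}(w,Z^j(S'))\le d_{j-1}.$$

Summing over $j$ and telescoping gives

$$-\frac rK\le\frac{d_K-d_0}K\le\psi_{S'}(w)-\psi_S(w)\le\frac{d_{-1}-d_{K-1}}K\le\frac rK.$$

For such an $r$, the two densities of $w_0$ differ by a factor of at most $e^{2/K}\le e^{\varepsilon_0/2}$. Summing over these values of $r$, and charging the remaining values to $\frac\delta{I+1}$, proves that $(r,w_0)$ is $(\varepsilon_0,\frac\delta{I+1})$-DP. ∎

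### Proof of Lemma 2 and Remark 2

Write $H=F^{\tau_1}_{S_0}$ and $C=C_{\tau_1}$.

**DP-ERM.** By (3), $F-H$ is $s$-Lipschitz, so $\mathcal W_*\subseteq Z_s$. If $w\in Z_{7s}$, comparison with its projection onto $\mathcal W_*$ gives $F(w)-F^*\le8s\operatorname{dist}(w,\mathcal W_*)$. Thus $\operatorname{dist}(w,\mathcal W_*)\le\omega(8s)\le r_*$, and both claims follow.

**DP-SCO.** We split each loss into a linear part and a nonnegative part. Fix $w^\circ\in\mathcal W_*$. By optimality and (F2), there is a selection $g(x)\in\partial f(w^\circ,x)$ whose mean satisfies $\langle\bar g,w-w^\circ\rangle\ge0$ on $\mathcal W$. Let

$$B(w,x)=f(w,x)-f(w^\circ,x)-\langle g(x),w-w^\circ\rangle.$$

This function is nonnegative and $2L(x)$-Lipschitz in $w$. We have

$$F(w)-F^*=\langle\bar g,w-w^\circ\rangle+\mathbb EB(w,x).$$

Both terms are nonnegative, so both vanish on $\mathcal W_*$. By continuity and a countable dense subset, $B(\cdot,x)$ vanishes on all of $\mathcal W_*$ for almost every $x$.

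Let $\hat g$ and $\hat B(w)$ be the truncated batch averages of $g(x)$ and $B(w,x)$. Almost surely, for all $w\in\mathcal W$ and $w^*\in\mathcal W_*$,

$$H(w)-H(w^*)=\langle\hat g,w-w^*\rangle+\hat B(w).\tag{8}$$

By Lemma 3, $\|\hat g-\bar g\|\le s$ with probability at least $1-2e^{-\ell}$. Since $\langle\bar g,w-w^*\rangle\ge0$, the right side of (8) is then at least $-s\|w-w^*\|$. Hence $\mathcal W_*\subseteq Z_s$.

Next let $V=\mathcal W\cap(\mathcal W_*+r_*\mathbb B)$. We claim that, with probability at least $1-e^{-\ell}$,

$$\hat B(w)\ge\tfrac12\mathbb EB(w,x)-sr_*\qquad\text{for all }w\in V.\tag{9}$$

For fixed $w\in V$, the variable $Y=B(w,x)\mathbf 1\{L(x)\le C\}$ lies in $[0,A]$, where $A=2Cr_*$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb Ee^{-Y/A}\le e^{-\mathbb EY/(2A)}$. Markov's inequality gives

$$\Pr\big(\hat B(w)<\tfrac12\mathbb EY-At/m\big)\le e^{-t}.$$

The set $V$ has an $(r_*/m)$-net of size at most $(3m2^I)^d$. Take $t=d\log(3m2^I)+\ell$ and apply a union bound over the net. Both $\hat B$ and $\mathbb EY$ are $2C$-Lipschitz in $w$. So on all of $V$,

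$$\hat B(w)\ge\tfrac12\mathbb EY-\frac{(2t+3)Cr_*}m\ge\tfrac12\mathbb EY-G\tau_1^br_*,$$

where we used $2t+3=\kappa\le m\tau_1$. By (3), $\mathbb EY\ge\mathbb EB(w,x)-2G\tau_1^br_*$. This proves (9).

For $w\in V$ with projection $w^*$ onto $\mathcal W_*$, equations (8) and (9) give

$$H(w)-H(w^*)\ge\tfrac12(F(w)-F^*)-2sr_*.\tag{10}$$

Suppose $w\in\mathcal W\setminus V$, with projection $w^*$. Then $r_*<D$, so $r_*>\omega(18s)$. Let $w'$ be the point of the segment $[w^*,w]$ at distance $r_*$ from $w^*$. Its projection is also $w^*$, so $F(w')-F^*>18sr_*$. By (10), $H(w')-H(w^*)>7sr_*$. Convexity of $H$ gives $H(w)-H(w^*)>7s\|w-w^*\|$, so $w\notin Z_{7s}$.

Thus $Z_{7s}\subseteq V$. For $w\in Z_{7s}$, the left side of (10) is at most $7sr_*$, so $F(w)-F^*\le18sr_*$.

**Smooth losses.** In the setting of Remark 2, use the original losses and take $g(x)=\nabla f(w^\circ,x)$. Then $\mathbb EB(\cdot,x)$ is $\alpha$-smooth, nonnegative on $\mathbb R^d$ and zero on $\mathcal W_*$. It is therefore at most $\alpha r_*^2/2\le sr_*$ on $V$. So (9) follows from $\hat B\ge0$, and $\kappa$ is not needed. ∎

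### Proof of Theorem 1

**Privacy.** The branches of Algorithm 2 do not depend on the data. If two $\mu$-strongly convex functions differ by a $\Delta$-Lipschitz function, their minimizers over $\mathcal W$ are within $\Delta/\mu$. So $\hat w_i$ has sensitivity at most $2C_{\tau_2}/(m\mu_i)$. By (F1), each round is $(\varepsilon_0,\frac\delta{I+1})$-DP. Lemma 1 and composition give the claim.

**The first phase.** Suppose Algorithm 1 is run. Assume the event of Lemma 2, and that all Laplace variables have absolute value at most $K$. Then $T_{r_*}(S_0)=3K$, so $r\le r_*$.

Fix $w^*\in\mathcal W_*$. Every $Z^j(S_0)$ contains $w^*$, so $\psi_{S_0}\le r$ on the set $w^*+\frac rD(\mathcal W-w^*)$. This set has at least a $2^{-dI}$ fraction of the volume of $\mathcal W$. Therefore

$$\Pr\big(\psi_{S_0}(w_0)>(dI+\ell+1)r\big)\le e^{-(dI+\ell+1)}\cdot e\cdot2^{dI}\le e^{-\ell}.$$

Also $\psi_{S_0}\ge\operatorname{dist}(\cdot,Z_{7s})$. Outside this failure event, there is thus a point $\bar w_0\in Z_{7s}$ with

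$$\|\bar w_0-w_0\|\le R\le(dI+\ell+1)r_*,\qquad \operatorname{dist}(\bar w_0,\mathcal W_*)\le r_*,\qquad F(\bar w_0)-F^*\le18hr_*.\tag{11}$$

The last inequality uses $s\le h$.

If Algorithm 1 is not run, let $\bar w_0$ be any minimizer, so that $\|\bar w_0-w_0\|\le R=D$. In that case $s>h$, so $\omega(18h)\le(dI+\ell)\omega(18s)$ and only the bound with $\omega(18h)$ needs proof.

**The case $h\ge G$.** The excess risk of $w_0$ is at most $G\operatorname{dist}(w_0,\mathcal W_*)$. This distance is at most $\omega(G)\le\omega(18h)$. If Algorithm 1 was run, it is also at most $R+r_*$. The theorem follows from (5) and (11).

**The case $h<G$.** Let $e_i=2^{-i}R$, so that $e_i=h/\mu_i$ for $i\ge1$. For $i\ge1$, let $\bar w_i$ minimize $F(w)+\frac{\mu_i}2\|w-w_{i-1}\|^2$ over $\mathcal W$. We first show that, with high probability,

$$\|w_i-\bar w_i\|\le e_i.\tag{12}$$

Condition on the earlier rounds. By (F2), there is a selection $g(x)\in\partial f(\bar w_i,x)$ with

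$$\langle\bar g+\mu_i(\bar w_i-w_{i-1}),\,w-\bar w_i\rangle\ge0\qquad\text{for all }w\in\mathcal W.$$

Its truncated average $\hat g$ over $S_i$ is a subgradient of $F_{S_i}^{\tau_2}$ at $\bar w_i$. Strong convexity and the optimality of $\hat w_i$ give

$$\mu_i\|\hat w_i-\bar w_i\|^2\le\langle\hat g+\mu_i(\bar w_i-w_{i-1}),\,\bar w_i-\hat w_i\rangle\le\|\hat g-\bar g\|\,\|\hat w_i-\bar w_i\|.$$

By Lemma 3, $\|\hat w_i-\bar w_i\|\le(2G\tau_2^b+\nu)/\mu_i$ with probability at least $1-2e^{-\ell}$. With probability at least $1-e^{-\ell}$,

$$\|\zeta_i\|\le\sigma_i(\sqrt d+\sqrt{2\ell})\le C_{\tau_2}\tau_2/\mu_i=G\tau_2^b/\mu_i.$$

Projection is nonexpansive, so (12) follows. The failure probabilities in the whole proof sum to at most $(4I+4)e^{-\ell}\le\beta$.

Write $E_i=F(\bar w_i)-F^*$ and $t_i=\operatorname{dist}(\bar w_i,\mathcal W_*)$. Note that (12) also holds for $i=0$. Comparing $\bar w_i$ with $\bar w_{i-1}$ in the objective that defines $\bar w_i$ gives

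$$E_i\le E_{i-1}+\tfrac{\mu_i}2e_{i-1}^2=E_{i-1}+he_{i-1}.$$

Hence

$$E_I\le E_i+2he_i\qquad(0\le i\le I).\tag{13}$$

The output has excess risk at most $E_I+GD2^{-I}$, so it suffices to bound $E_I$.

If Algorithm 1 was run, then (11) and (13) give $E_I\le18hr_*+2hR$. With (5), this is the bound involving $\omega(18s)$.

It remains to prove the bound involving $\omega(18h)$. If $t_0>e_0$, then Algorithm 1 was run and $R<r_*$. So $E_I\le20hr_*$, which suffices by (5) and $s\le h$.

Otherwise, let $i\ge1$ be the first index with $t_i>e_i$, or let $i=I$ if there is none. Then

$$\operatorname{dist}(w_{i-1},\mathcal W_*)\le t_{i-1}+e_{i-1}\le4e_i.$$

Comparing $\bar w_i$ with the minimizer nearest to $w_{i-1}$ gives $E_i\le8he_i$. By (13), $E_I\le10he_i$. If $t_i>e_i$, then $E_i\le8ht_i$, and so $e_i<t_i\le\omega(8h)$. If not, then $e_i=e_I\le2^{-I}D$. Either way the bound holds. ∎

### Proof of Theorem 2

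By (4), for DP-ERM we have

$$\min\{h,G\}=\tilde O(Ga),\qquad s=\tilde O\big(G(n\varepsilon)^{-b}\big).$$

For DP-SCO we have

$$\min\{h,G\}=\tilde O\big(G(a+n^{-1/2})\big),\qquad s=\tilde O\big(G((n\varepsilon)^{-b}+(d/n)^b+n^{-1/2})\big).$$

Substitute these and (2) into Theorem 1. The additive remainder is $\tilde O(\Lambda n^{-(q+1)})$, which both bounds absorb because $a\ge(n\varepsilon)^{-b}\ge1/n$.

The excess risk never exceeds $\Lambda$. Taking $\beta=\frac12n^{-(q+1)}$ therefore gives the bounds in expectation. In the case $n\le I$ excluded for DP-SCO, any fixed output satisfies (6). ∎

### Proof of Theorem 3

**Step 1: the instance.** Let $\ell_d=1+\log_2d$. Put

$$\gamma_0=0,\qquad \gamma_j=\frac{(100\ell_d)^2\,4^j}d\quad(j\ge1).$$

Let $J\ge0$ be the largest integer with $2^{J+1}-1\le n\varepsilon$ and $\gamma_J\le\frac1{64}$. Then $J+1\le\ell_d$, and by maximality

$$2^J\ge\min\Big\{\frac{n\varepsilon}4,\ \frac{\sqrt d}{1600\ell_d}\Big\}.\tag{14}$$

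For $0\le j\le J$, define

$$n_j=2^j\lfloor1/\varepsilon\rfloor,\qquad p_j=\frac{n_j}n,\qquad L_j=G(\ell_dp_j)^{-1/k},\qquad s_j=p_jL_j=G\ell_d^{-1/k}p_j^b.$$

We have $\sum_jn_j\le n$ and $\frac{2^j}{2n\varepsilon}\le p_j\le\frac{2^j}{n\varepsilon}$. Let $\Gamma_j=\gamma_{j+1}$ for $j<J$, let $\Gamma_J=1$, and set

$$R_0=\min_{0\le j\le J}\frac{(s_j/(8\lambda))^q}{64\,\Gamma_j},\qquad \mathcal W=\frac{R_0}{\sqrt d}[-1,1]^d.\tag{15}$$

Since $s_J\le G$, the diameter $2R_0$ is at most $D$. We identify $w\in\mathcal W$ with $y=\sqrt d\,w/R_0\in[-1,1]^d$.

A data point is either a symbol $\perp$ with zero loss, or a pair $(j,z)$ with $0\le j\le J$ and $z\in\{\pm1\}^d$. We call $j$ its level. Its loss is

$$f(w,(j,z))=L_jR_0\Big(\frac12-4\gamma_j-\frac{\langle y,z\rangle}d\Big)_+,$$

which is convex and $L_j$-Lipschitz in $w$.

Draw $t_1,\dots,t_d$ independently with density $\frac12e^{-|t|}$, and let $v=\operatorname{sign}(t)$. Let $\phi(u)=\sin(\pi u/2)$ for $|u|\le1$, and $\phi(u)=\operatorname{sign}(u)$ otherwise. This function is continuously differentiable.

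Given $t$, a sample of level $0$ has $z=v$. A sample of level $j\ge1$ has independent coordinates with $\mathbb Ez_i=\phi(t_i/\gamma_j)$.

For DP-SCO, the distribution $P_t$ chooses level $j$ with probability $p_j$, and $\perp$ with the remaining probability. For DP-ERM, the dataset has exactly $n_j$ independent samples of level $j$ and is padded with $\perp$. Assumption 1 holds in both cases: $\sum_jp_jL_j^k\le G^k$ for finite $k$, and $L_j=G$ for $k=\infty$.

**Step 2: the TNC.** Let $A_j=\#\{i:|t_i|<\gamma_j\}$. This is a binomial variable with mean at most $\gamma_jd$. Let $\mathcal E$ be the event that $A_j\le2\gamma_jd$ for all $j\le J$. By the Chernoff bound,

$$\Pr(\mathcal E^c)\le\sum_{j\ge1}e^{-\gamma_jd/3}\le\tfrac1{20}.$$

Fix $t\in\mathcal E$, and define the deficit $u(y)=\frac12-\langle y,v\rangle/d$. A sample of level $j$ differs from $v$ in at most $A_j$ coordinates, so $|\langle y,z-v\rangle|\le4\gamma_jd$ on the whole cube. Hence every such sample satisfies

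$$L_jR_0\,(u-8\gamma_j)_+\le f(w,(j,z))\le L_jR_0\,u_+.$$

This holds sample by sample, so its consequences apply to both the population and the empirical risk. Since $\gamma_0=0$, we get $F^*=0$ and $\mathcal W_*=\{u\le0\}$. We also get

$$F(w)\ge\tfrac12s_jR_0u\qquad\text{whenever }u\ge16\gamma_j.\tag{16}$$

Suppose $u>0$. The point $y+\frac u{u+1/2}(v-y)$ lies in the cube and has deficit zero. As $\|v-y\|\le2\sqrt d$, it follows that

$$\operatorname{dist}(w,\mathcal W_*)\le4R_0u.$$

Let $j\le J$ be the largest index with $16\gamma_j\le u$. Then $u\le16\Gamma_j$; for $j=J$ this holds because $u\le\frac32$. By (15),

$$\operatorname{dist}(w,\mathcal W_*)\le64R_0\Gamma_j\le(s_j/(8\lambda))^q.$$

Together with (16), this gives

$$F(w)\ge\frac{s_j}8\operatorname{dist}(w,\mathcal W_*)\ge\lambda\operatorname{dist}(w,\mathcal W_*)^\theta.$$

So the instance is admissible on $\mathcal E$. Moreover, (16) with $j=J$ shows that

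$$\langle y,v\rangle\le d/4\quad\Longrightarrow\quad F(w)-F^*\ge s_JR_0/8.\tag{17}$$

**Step 3: tracing the noisy levels.** Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, with output written in the coordinates $y$. Let $S^\circ$ be the dataset $S$ with every level-$0$ sample replaced by $\perp$, and let $Y=\mathcal A(S^\circ)$. We show that

$$\mathbb E\langle Y,v\rangle\le d/16.\tag{18}$$

This expectation is over the full prior, without conditioning on $\mathcal E$.

Condition on the levels of the $n$ positions, which are independent of $t$. The function $M_i(t)=\mathbb E[Y_i\mid t]$ is a polynomial in the quantities $\phi(t_{i'}/\gamma_j)$. It is therefore continuously differentiable with bounded derivatives. Integration by parts against the Laplace density gives

$$\mathbb E[v_iM_i(t)]=\mathbb E[\partial_iM_i(t)].$$

For a position $l$ holding a sample $(j,z)$ with $j\ge1$, define the score vector $\xi_l$ by

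$$\xi_{l,i}=\frac{z_i\,\phi'(t_i/\gamma_j)}{\gamma_j\,(1+z_i\phi(t_i/\gamma_j))}\quad\text{if }|t_i|<\gamma_j,\qquad \xi_{l,i}=0\quad\text{otherwise}.$$

When $|t_i|<\gamma_j$, this is the derivative in $t_i$ of the log-probability of $z_i$. When $|t_i|\ge\gamma_j$, the probability of each value of $z_i$ has derivative zero. Differentiating the finite sum that defines $M_i$ therefore yields

$$\mathbb E\langle Y,v\rangle=\sum_l\mathbb E\langle Y,\xi_l\rangle.\tag{19}$$

Given $t$, the coordinates of $\xi_l$ are independent and centered. Each of the $A_j$ coordinates with $|t_i|<\gamma_j$ has variance

$$\frac{\phi'(t_i/\gamma_j)^2}{\gamma_j^2\,(1-\phi(t_i/\gamma_j)^2)}=\Big(\frac\pi{2\gamma_j}\Big)^2.$$

Let $Y'$ be the output of $\mathcal A$ when position $l$ of $S^\circ$ is also replaced by $\perp$. Put $X=\langle Y,\xi_l\rangle$ and $X'=\langle Y',\xi_l\rangle$. Given $t$, the vector $Y'\in[-1,1]^d$ is independent of $\xi_l$. Hence

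$$\mathbb EX'=0,\qquad \mathbb E|X'|\le\frac\pi{2\gamma_j}\mathbb E\sqrt{A_j}\le\frac\pi2\sqrt{\frac d{\gamma_j}},\qquad \mathbb E\|\xi_l\|_1\le\frac\pi{2\gamma_j}\mathbb EA_j\le\frac{\pi d}2.$$

Given $t$ and the data, $\xi_l$ is fixed and $|X|,|X'|\le\|\xi_l\|_1$. Apply Definition 1 to the tail events of the positive and negative parts, and integrate. This gives

$$\mathbb EX_+\le e^\varepsilon\,\mathbb EX'_++\delta\,\mathbb E\|\xi_l\|_1,\qquad \mathbb EX_-\ge e^{-\varepsilon}\,\mathbb EX'_--\delta\,\mathbb E\|\xi_l\|_1.$$

Since $\varepsilon\le1$ and $\mathbb EX'=0$,

$$\mathbb EX\le2\varepsilon\,\mathbb E|X'|+2\delta\,\mathbb E\|\xi_l\|_1\le\pi\varepsilon\sqrt{d/\gamma_j}+\pi\delta d.$$

In both problems the expected number of samples of level $j$ is $n_j\le2^j/\varepsilon$. Summing in (19) and averaging over the levels gives

$$\frac{\mathbb E\langle Y,v\rangle}d\le\pi\sum_{j=1}^J\frac{2^j}{\sqrt{\gamma_jd}}+\pi n\delta\le\frac\pi{100}+\pi c_0.$$

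With $c_0=e^{-20}/40$, this proves (18).

**Step 4: restoring level zero.** Since $\langle Y,v\rangle\ge-d$, Markov's inequality and (18) give

$$\Pr(\langle Y,v\rangle\le d/4)\ge1-\frac{17/16}{5/4}=\frac3{20}.$$

The number $n_0'$ of level-$0$ samples has mean at most $1/\varepsilon$, so $\Pr(n_0'>20/\varepsilon)\le\frac1{20}$. Thus the events $\mathcal E$, $\{n_0'\le20/\varepsilon\}$ and $\{\langle Y,v\rangle\le d/4\}$ hold together with probability at least $\frac1{20}$.

Fix $t$ and $S$ with $n_0'\le20/\varepsilon$. Iterating Definition 1 over the $n_0'\le n$ changed entries gives, for every event $O$,

$$\Pr(\mathcal A(S^\circ)\in O)\le e^{20}\big(\Pr(\mathcal A(S)\in O)+n\delta\big).$$

Averaging over $t$ and $S$, we obtain

$$\Pr\big(\mathcal E\text{ and }\langle\mathcal A(S),v\rangle\le d/4\big)\ge\frac{e^{-20}}{20}-n\delta\ge c_0.$$

By (17), some admissible distribution (for DP-SCO) or dataset (for DP-ERM) forces expected excess risk at least $c_0s_JR_0/8$.

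**Step 5: the rate.** By (14), $s_J=\tilde\Omega(Ga)$. The term $j=J$ in (15) is therefore $\tilde\Omega((G/\lambda)^qa^q)$.

If $J\ge1$, the terms with $j<J$ form a geometric sequence with ratio $2^{qb-2}$. Their minimum is attained at $j=0$ or at $j=J-1$. The term $j=0$ is $\tilde\Omega((G/\lambda)^q\,d\,(n\varepsilon)^{-qb})$. The term $j=J-1$ is at least $2^{-q}$ times the term $j=J$. Hence

$$s_JR_0=\tilde\Omega\Big(\Lambda\,a\min\{a^q,\ d(n\varepsilon)^{-qb}\}\Big)=\tilde\Omega(\Lambda\Phi).$$

**Step 6: the statistical term.** This is the usual two-point argument. Let $\eta=1/(4\sqrt n)$ and $r=\frac12(G\eta/\lambda)^q$. Take $\mathcal W=[-r,r]\times\{0\}^{d-1}$ and $f(w,x)=Gxw_1$, where $x\in\{\pm1\}$ has mean $\eta$ or $-\eta$.

In either case $F(w)-F^*=G\eta\operatorname{dist}(w,\mathcal W_*)$, and the distance is at most $2r$. So both distributions are admissible.

The KL divergence between the two laws of $S$ is at most $3n\eta^2$. By Pinsker's inequality, their total variation distance is below $\frac12$. Any algorithm therefore has excess risk at least $G\eta r$ with probability at least $\frac14$ under one of them. This gives $\mathcal M_{\rm SCO}=\Omega(\Lambda n^{-(q+1)/2})$. The larger of the two lower bounds is at least half their sum. ∎

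### Proof of Theorem 4

Use the instance above with $J=0$, but take

$$n_0=\min\{n,\lfloor\sqrt{d/\rho}/16\rfloor\}\ge1,\qquad p_0=n_0/n,\qquad L_0=Gp_0^{-1/k}.$$

Then $s_0=Gp_0^b$, and $R_0$ is given by (15). Step 2 shows that the instance is admissible for every $v$, and $F(w)=s_0R_0\,u(y)_+$.

Let $Y=\mathcal A(S)$, and let $n_0'$ be the number of entries of $S$ other than $\perp$. Group privacy for zCDP (Bun & Steinke, 2016) bounds the KL divergence between the outputs on datasets at Hamming distance $g$ by $\rho g^2$. Compare $S$ with the dataset consisting only of $\perp$. This bounds the mutual information between $v$ and $Y$ by

$$\mathcal I\le\rho\,\mathbb E(n_0')^2\le2\rho n_0^2\le d/128.$$

For fixed $y\in[-1,1]^d$ and uniform $v$, we have $\mathbb Ee^{\chi\langle y,v\rangle}\le e^{\chi^2d/2}$. The Donsker–Varadhan inequality then gives

$$\mathbb E\langle Y,v\rangle\le\inf_{\chi>0}\Big(\frac{\mathcal I}\chi+\frac{\chi d}2\Big)=\sqrt{2d\,\mathcal I}\le\frac d8.$$

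The expected excess risk is thus at least $\frac38s_0R_0=\Omega(\Lambda p_0^{b(q+1)})$. Finally, $p_0\ge\min\{1,\sqrt d/(32n\sqrt\rho)\}$. ∎

### Proof of Theorem 5

Theorem 3 gives all the lower bounds, and Theorem 2 gives the upper bound for DP-ERM.

In case 1 we have $qb\le2$. Then $a^q\le d^{qb/2}(n\varepsilon)^{-qb}\le d(n\varepsilon)^{-qb}$, so $\Phi=a^{q+1}$. The first entry of the minimum in (6) gives $\tilde O(\Lambda(\Phi+n^{-(q+1)/2}))$.

In case 2, both $(d/n)^b$ and $n^{-1/2}$ are at most $(n\varepsilon)^{-b}$, which is at most $a$. So (6) is $\tilde O(\Lambda\Phi)$. ∎
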